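# LEARNING THE HIDDEN SET BY JAMMING: FASTER DETERMINISTIC BROADCAST IN SINR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local selectors and local avoiding selectors were invented for deterministic communication in SINR wireless networks whose stations have no coordinates, power control or carrier sensing. The main such task, global broadcast from a single awake station in the plane, was left with a polynomial gap. For diameter $D$, density $\Delta$, identifiers from $[N]$ and path-loss exponent $\alpha>2$, the best algorithm takes $O(D(\Delta+\log^*N)\log N)$ rounds, while the published lower bound is $\Omega(D\Delta^{1-1/\alpha})$. We give a deterministic algorithm, in the same model, that takes

$$O\big((D\Delta^{1-1/\alpha}+\Delta)\log^2N\log^*N\big)$$

rounds. Stations learn samples of dense hidden sets and use them as jammers of adjustable strength, which lets stations many hops away test whether a sender is close. We also reduce the time of deterministic clustering from linear in $\Delta$ to $O(\Delta^\eta\log N\log^*N)$, for any fixed $\eta>0$. Finally, we give a self-contained proof that the broadcast time is optimal up to logarithmic factors, provided that the connectivity parameter is small and either the reception threshold has an arbitrarily small fixed tolerance or distances use the maximum norm.

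Keywords: hidden set, local selectors, avoiding selectors, SINR model, broadcast, deterministic algorithms, clustering.

## 1 INTRODUCTION

In group testing, a hidden set is identified from the feedback to a sequence of queries. The paper *Learning the Hidden Set Locally* (henceforth LHS) studies two additional requirements. *Locality* asks that each outside element be present in a query selecting each hidden element. *Avoidance* asks that this query contain no member of certain other clusters. LHS gives polynomial-time constructions of both kinds of selectors, and lower bounds on their length.

These selectors come from Jurdzinski et al. (2017; 2018), who designed them for wireless networks under the Signal-to-Interference-and-Noise Ratio (SINR) model. There, the hidden set of a station consists of the stations nearest to it, and a query is a set of simultaneous transmitters. Locality lets a station discard distant senders without measuring any signal.

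Their question was how fast a message can cross a network whose stations have neither randomness nor any means of measurement. Jurdzinski et al. (2018) gave an algorithm that spends about $\Delta$ rounds per hop, and stated a lower bound of $\Delta^{1-1/\alpha}$ rounds per hop. To our knowledge, neither has been improved. We show that, up to logarithmic factors and an additive term $\Delta$, the smaller number of rounds suffices.

**Motivation for this work.**

*Hearing vs. being close.* A station $x$ need not retransmit if a station very close to it has already done so. But $x$ cannot tell whether a sender it hears is very close or near the limit of the range. The known algorithm therefore gives every station its own turn, at a cost of $\Delta$ per hop.

*Avoiding vs. using interference.* Interference shortens the range. If $x$ hears a sender despite strong interference, that sender must be close. We obtain such interference from a distant cluster, and use a selector to keep the clusters around $x$ silent.

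*The origin of the exponent.* Learning a hidden set of $m$ stations takes about $m$ rounds. Once learned, the set produces constant interference at distance about $m^{1/\alpha}$, so it makes that many further hops cheap. This suggests a cost of $m^{1-1/\alpha}$ per hop. To achieve it, a small hidden set must be learned quickly even when much larger unlearned sets nearby drown out its messages.

**Paper overview.** Section 2 gives the model and the results. Section 3 develops local learning, clustering and sampling. Section 4 presents the broadcast algorithm and states the lower bound. Extensions and related work are in Sections 5 and 6. The Appendix contains the proof of the lower bound and open problems.

## 2 MODEL, PROBLEM, CONTRIBUTION AND PRELIMINARIES

Stations occupy distinct points of the plane and have distinct identifiers from $[N]$. The distance $d$ is Euclidean unless stated otherwise, although all upper bounds hold for every norm. We write $B(p,r)$ for the closed disc with center $p$ and radius $r$. The constants $\alpha>2$, $\beta>1$ and $0<\varepsilon<1$ are fixed, and asymptotic notation may depend on them.

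Time is divided into synchronous rounds. In each round, a station either transmits or listens. For a set $Z$ of stations, let

$$I_Z(v)=\sum_{w\in Z}d(v,w)^{-\alpha}.$$

We use the standard uniform-power SINR model, scaled so that the range is 1. If $T$ is the set of transmitters, a listening station $v$ *hears* $u\in T$ exactly when

$$d(u,v)^{-\alpha}\ \ge\ 1+\beta I_{T\setminus\{u\}}(v). \tag{1}$$

There is no other feedback.

Our algorithms also work with an imprecise threshold. A reception rule has *tolerance* $\gamma\in[0,\varepsilon]$ if it is a fixed function of $(u,v,T)$, condition (1) is necessary for reception, and (1) with its right side multiplied by $1+\gamma$ is sufficient. The standard model has $\gamma=0$. Under any such rule, a station that $v$ hears is within distance 1 of $v$ and is strictly closer to $v$ than every other transmitter.

The *density* $\operatorname{den}(X)$ of a set $X$ is the largest number of its members in a disc of radius 1, called a unit disc. Stations know $N,\alpha,\beta,\varepsilon$ and an integer bound $\Delta\in[2,N]$ on the density of the network. They do not know their positions.

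The *communication graph* joins stations at distance at most $1-\varepsilon$, and $\varepsilon$ is the *connectivity parameter*. This graph is connected and has diameter $D$. Its maximum degree is within a constant factor of the density of the network.

**Global broadcast.** Initially only the source is awake. Every other station stays silent until it hears a message, which wakes it up. Each message contains the source's message and $O(\log N)$ further bits, including the round number. The broadcast time is the number of rounds until all stations are awake.

**Local and local avoiding selectors.** View $(x,\phi)\in[N]^2$ as an element $x$ of cluster $\phi$. We use the following result, which is Lemma 3 of Jurdzinski et al. (2018) and Lemma 2 of LHS.

**Lemma 1.** *For all constants $k,\ell\ge1$, there is a sequence of $O(\log N)$ subsets of $[N]^2$, called an $(N,k,\ell)$-LocAS, with the following property. Let $K$ be a set of at most $k$ elements of one cluster, let $x\in K$, and let $y\notin K$ belong to the same cluster. Fix at most $\ell$ other clusters. Then some query $Q$ satisfies $Q\cap K=\{x\}$, contains $y$, and contains no element of the fixed clusters.*

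The cited statements use sets of size exactly $k$ and $\ell$. Smaller sets can be padded, since we may assume that $N$ exceeds any given constant. Restricting the queries to one cluster gives a local selector, or $(N,k)$-LocS. A set of stations *runs* a selector if, in round $i$, exactly its members that belong to query $i$ transmit.

**Our technical contribution.** Put $\lambda=\log N\log^*N$.

- Theorem 4.1 gives deterministic global broadcast in $O((D\Delta^{1-1/\alpha}+\Delta)\lambda\log N)$ rounds. The last factor $\log N$ disappears when $\Delta\ge\log^6N$. Up to logarithmic factors, this improves the bound of Jurdzinski et al. (2018) by a factor $\min\{D,\Delta^{1/\alpha}\}$.
- Theorem 3.1 partitions any set of awake stations into clusters of radius 1, with $O(1)$ clusters meeting each unit disc, in $O(\Delta^\eta\lambda)$ rounds for any fixed $\eta>0$. The clustering algorithm of Jurdzinski et al. (2018) takes $O(\Delta\lambda)$ rounds.
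- Theorem 4.2 gives the lower bound $\Omega(D\Delta^{1-1/\alpha}+\Delta)$ for small $\varepsilon$, under positive tolerance or under the maximum norm.

**A note on the published lower bound.** Jurdzinski et al. (2018) state $\Omega(D\Delta^{1-1/\alpha})$ for the Euclidean norm with $\gamma=0$. Theorem 4.1 meets this expression up to logarithmic factors whenever $D\ge\Delta^{1/\alpha}$. We neither reprove nor rely on that case of the lower bound. Appendix B explains why our proof does not cover it.

**Preliminaries and notation.** Let $0<\delta\le r$. By comparing areas, a disc of radius $r$ contains at most $9(r/\delta)^2$ points at pairwise distance at least $\delta$. Hence it can be covered by at most $9(r/\delta)^2$ discs of radius $\delta$. We use these *packing bounds* throughout. Put $c_\alpha=36/(1-2^{2-\alpha})$.

**Lemma 2.** *Suppose that every disc of radius $\delta$ contains at most $q$ members of $Z$, and that all members of $Z$ are farther than $r\ge\delta$ from $v$. Then $I_Z(v)\le c_\alpha q\,\delta^{-2}r^{2-\alpha}$.*

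*Proof.* At most $36q\,4^i(r/\delta)^2$ members have their distance from $v$ in $(2^ir,2^{i+1}r]$. Each contributes at most $(2^ir)^{-\alpha}$. Sum over $i\ge0$. $\square$

The next lemma is the Sparse Network Schedule of Jurdzinski et al. (2018), with jammers added.

**Lemma 3.** *Let $q\ge1$, $\theta\ge0$ and $\rho>0$ be constants with $\rho^{-\alpha}>(1+\varepsilon)(1+\beta\theta)$. There is a schedule of $O(\log N)$ rounds with the following property. Suppose that a set $Z$ of density at most $q$ follows it, while a set $J$ transmits in every round. Then every station $v\notin J$ with $I_J(v)\le\theta$ hears every $u\in Z\setminus J$ with $0<d(u,v)\le\rho$.*

*Proof.* Note that $\rho<1$. Choose a constant $r\ge1$ such that
$$(1+\varepsilon)(1+\beta\theta+\beta c_\alpha qr^{2-\alpha})\le\rho^{-\alpha}.$$
Let $Z$ run an $(N,\lceil9qr^2\rceil)$-LocS. Some query selects $u$ from $Z\cap B(v,r)$. In that round $v$ listens, and it hears $u$ by Lemma 2. $\square$

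A station *announces* if it sends its identifier, marked as an announcement, so that all other stations within distance $1-\varepsilon/2$ hear it. Since $(1-\varepsilon/2)^{-\alpha}>1+\varepsilon$, Lemma 3 with $J=\emptyset$ lets any set of constant density announce in $O(\log N)$ rounds.

We also use the fact that a maximal independent set in a graph of constant degree can be computed deterministically in $O(\log^*N)$ message-passing steps with $O(\log N)$-bit messages (Goldberg et al., 1988; Linial, 1992).

Each procedure below takes a number of rounds determined by its numerical parameters. Every station knows whether it belongs to the input set, and stations with no assigned role listen.

## 3 LOCAL LEARNING, CLUSTERING AND SAMPLING

**Learning the nearest stations.** The procedure $\mathrm{Link}(X)$ takes a set $X$ whose members carry cluster names. It extends the close-pair procedure of Jurdzinski et al. (2018) from one nearest station to several.

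1. The set $X$ runs an $(N,k,\ell)$-LocAS, sending identifiers and cluster names.
2. Each $v\in X$ considers the members of its cluster that it has heard. It writes $u\prec w$ if $u\ne w$ and it heard $u$ in a round whose query contained $w$. This implies $d(v,u)<d(v,w)$, so $\prec$ is acyclic. Station $v$ orders these members consistently with $\prec$ and lists the first $k$, or all of them if there are fewer.
3. The set $X$ runs the selector again, sending the lists. Two stations are adjacent in the graph $H$ if each lists the other.

The graph $H$ has maximum degree at most $k$. Its edges have length at most 1 and stay inside clusters. Repeating step 1 with the same set $X$ reproduces every reception. Thus each station knows its neighbors in $H$, and such a *replay* implements one message-passing step on $H$ in $O(\log N)$ rounds.

Call $v\in X$ *$\delta$-shielded* if one can choose

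- a set $K$ of at most $k$ members of its cluster, containing all members of that cluster in $B(v,\delta)$, and
- at most $\ell$ other clusters,

so that the set $Z$ of all remaining members of $X$ satisfies $2(1+\beta I_Z(v))\le\delta^{-\alpha}$.

**Lemma 4.** *Two $\delta$-shielded members of one cluster at distance at most $\delta$ are adjacent in $H$.*

*Proof.* Let $u,v$ be these members, and take the set $K$ and the clusters that shield $v$. Both $u$ and $v$ lie in $K$. Whenever a query selects $u$ from $K$ and avoids those clusters, $v$ listens and hears $u$.

By Lemma 1 such a query exists, and it can be chosen to contain any given $w\notin K$ of the same cluster. Hence $u$ precedes every heard station outside $K$, so $v$ lists $u$. By symmetry, $u$ lists $v$. $\square$

**Thinning a dense set.** Fix an integer $a\ge2$ and put $b=36a$. For a positive integer $m$, the procedure $\mathrm{Thin}(X,m)$ starts with $W=X$ and $Y=\emptyset$. It repeats the following steps $m$ times and returns $Y$.

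1. Run $\mathrm{Link}(W)$, with all of $W$ in one cluster. Call a station *heavy* if its degree in $H$ is at least $b$.
2. Compute a maximal set of heavy stations that are pairwise at least three hops apart in $H$.
3. Add these stations to $Y$. Remove them and their neighbors in $H$ from $W$.

Step 2 is a maximal independent set computation in a graph of constant degree. The procedure therefore takes $O(m\lambda)$ rounds.

**Lemma 5.** *For every $a$ there are integer constants $k$ and $\Lambda$ such that, if $\operatorname{den}(X)\le\Gamma$ and $\Gamma\ge\Lambda m$, then:*

*(a) $\operatorname{den}(Y)\le\Gamma/a$;*

*(b) for every point $p$ with $|X\cap B(p,1)|>\Gamma/a$, we have $|Y\cap B(p,4)|\ge m$.*

*Proof.* Each member of $Y$ is removed with at least $b$ neighbors, all within distance 1 of it. These sets of neighbors are disjoint. Hence
$$|Y\cap B(p,1)|\le|X\cap B(p,2)|/b\le36\Gamma/b,$$
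which proves (a).

For (b), choose $R\ge1$ with $25\beta c_\alpha bR^{2-\alpha}\le1/4$, and put
$$k=\lceil225bR^2\rceil,\qquad c'=1+\beta(4^\alpha+c_\alpha),\qquad \delta_0=\sqrt{72ab/\Gamma}.$$
Since $\alpha>2$, we can choose $\Lambda\ge2a(k+1)$ so that $\Gamma\ge\Lambda$ implies
$$\delta_0\le1/4\quad\text{and}\quad c'\Gamma\delta_0^\alpha\le1/4.$$

Suppose that (b) fails at $p$. Each station removed from $B(p,1)$ is equal or adjacent to a member of $Y\cap B(p,2)$. So at most $(k+1)m\le\Gamma/(2a)$ such stations are ever removed, and every iteration starts with $|W\cap B(p,1)|>\Gamma/(2a)$. We show that every iteration has a heavy station in $B(p,2)$. By maximality, every iteration then adds a station of $B(p,4)$ to $Y$, which is a contradiction.

For $w\in W$, let $\delta(w)$ be the distance from $w$ to its $b$-th nearest other member of $W$. Cover $B(p,1)$ by at most $36/\delta_0^2=\Gamma/(2ab)$ discs of radius $\delta_0/2$. One of them contains more than $b$ members of $W\cap B(p,1)$. Hence some $u_0\in W\cap B(p,1)$ has $\delta(u_0)\le\delta_0$.

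Put $\psi(w)=1-d(w,u_0)$. Among the members of $W$ with $\psi(w)>0$, let $u$ minimize $\delta(w)/\psi(w)$. Write $\delta=\delta(u)$ and $\psi=\psi(u)$. Then $u\in B(p,2)$, and comparison with $u_0$ gives
$$\delta\le\delta_0\psi\le\psi/4.$$
Let $W_0=W\cap B(u,\psi/2)$. Every $w\in W_0$ has $\psi(w)\ge\psi/2$, and so $\delta(w)\ge\delta/2$. Therefore every disc of radius $\delta/5$ contains at most $b$ members of $W_0$.

Take any $v\in W\cap B(u,\delta)$, and let $K=W_0\cap B(v,R\delta)$. By packing, $|K|\le k$. Since $2\delta\le\psi/2$, the set $K$ contains $W\cap B(v,\delta)$. Lemma 2 gives
$$\beta I_{W_0\setminus K}(v)\le25\beta c_\alpha bR^{2-\alpha}\delta^{-\alpha}\le\delta^{-\alpha}/4.$$

Every member of $W\setminus W_0$ is at distance at least $\psi/4$ from $v$. At most $\Gamma$ of them lie in $B(v,1)$, and the others contribute at most $c_\alpha\Gamma$ by Lemma 2. Thus
$$1+\beta I_{W\setminus W_0}(v)\le c'\Gamma\psi^{-\alpha}\le c'\Gamma\delta_0^\alpha\delta^{-\alpha}\le\delta^{-\alpha}/4.$$
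So every $v\in W\cap B(u,\delta)$, including $u$, is $\delta$-shielded. By Lemma 4, $u$ is heavy. $\square$

**Sampling.** We now want every station either to announce or to hear $m$ announcements. The next procedure silences the densest places first, so that they cannot obstruct the others.

Fix $\eta\in(0,1)$, put $a=\lceil7201^{1/\eta}\rceil$, and take $\Lambda$ from Lemma 5. The procedure $\mathrm{Sample}(X,m,\Gamma)$ requires $\operatorname{den}(X)\le\Gamma$.

1. If $\Gamma\le\Lambda m$, make all members of $X$ announce and return $X$. We call this a *base call* and implement it below.
2. Otherwise, set $S=\emptyset$ and repeat the following 7200 times.
   - Compute $Y=\mathrm{Thin}(X,m)$.
   - Add the output of $\mathrm{Sample}(Y,m,\Gamma/a)$ to $S$.
   - Delete from $X$ all members of $S$. Also delete every station that has heard announcements of at least $m$ distinct stations since the present call began.
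3. Add the output of $\mathrm{Sample}(X,m,\Gamma/a)$ to $S$, and return $S$.

The stations that announce during a call are exactly the members of its output.

**Lemma 6.** *All recursive calls satisfy their density requirement. Every member of the input either belongs to the output $S$ or hears at least $m$ members of $S$. If $\Gamma\ge m$, the total number of calls is $O((\Gamma/m)^\eta)$.*

*Proof.* We use induction on the height of the recursion. Base calls are immediate, and the calls in step 2 are legal by Lemma 5(a).

Suppose that the call in step 3 is illegal. Then some disc $B(p,1)$ contains more than $\Gamma/a$ members of $X$ throughout step 2. In each iteration, Lemma 5(b) gives $m$ members of $Y$ in $B(p,4)$. By induction, either all of them enter $S$, or one of them hears $m$ stations that enter $S$. In both cases $S$ gains at least $m$ new members in $B(p,5)$.

Partition $B(p,5)$ into at most 3600 cells of diameter at most $1/2$. Call a cell *full* when it contains at least $m$ members of $S$. Announcements reach distance $1-\varepsilon/2>1/2$, so the deletion step leaves no member of $X$ in a full cell.

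At most 3600 iterations make some cell full. Every other iteration adds at least $m$ members to cells that remain non-full. A cell receives fewer than $m$ members in total in this way, so there are fewer than 3600 such iterations. This contradicts the number 7200.

Each input station is either deleted in step 2 or passed to step 3, which proves the second assertion. Finally, the recursion has branching 7201 and depth at most $1+\log_a(\Gamma/m)$. $\square$

For $m=1$, the input of a base call has density at most $\Lambda$. Lemma 3 implements such a call, and we obtain fast clustering.

**Theorem 3.1.** *Fix $\eta\in(0,1)$, and let $X$ be a set of awake stations with $\operatorname{den}(X)\le\Gamma$, where $\Gamma\ge1$. In $O(\Gamma^\eta\lambda)$ rounds, $\mathrm{Sample}(X,1,\Gamma)$ finds a set $S\subseteq X$ of density at most $c_1=144\Lambda$. All members of $S$ announce, and every other member of $X$ hears one of them. This partitions $X$ into clusters of radius at most 1, with at most $36c_1$ clusters meeting any unit disc.*

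*Proof.* Each call spends $O(\lambda)$ rounds outside its recursive calls. Lemma 6 therefore gives the running time and the hearing property.

Consider two members of $S$ that come from different base calls, and take the lowest common ancestor of those calls. If the two members were within distance $1/2$, the later one would hear the earlier one. The ancestor would then delete it before its own branch began. Hence the members of $S$ in any disc of radius $1/4$ come from one base call, and there are at most $\Lambda$ of them. Packing gives $\operatorname{den}(S)\le144\Lambda$.

Each member of $S$ is the center of its own cluster, and each other station joins a center it has heard. The centers of the clusters meeting a unit disc lie in a disc of radius 2, which contains at most $36c_1$ members of $S$. $\square$

**Numbering.** A *numbering* of $X$ is a partition into *groups*, each contained in a unit disc, with at most $c_2$ groups meeting any unit disc. Here $c_2$ is a constant fixed below. The members of a group $G$ have distinct *ranks* $1,\dots,|G|$. Each knows its rank and the name of its group, which is the identifier of one member.

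The next lemma follows the sparsification and labeling scheme of Jurdzinski et al. (2018), starting from our clustering.

**Lemma 7.** *If $\operatorname{den}(X)\le\Gamma$ and $\Gamma\ge1$, then $X$ can be numbered, and all its members can announce, in $O(\Gamma^\eta\lambda+\Gamma\log N)$ rounds.*

*Proof.* Cluster $X$ by Theorem 3.1, and put $\ell=36c_1$. Initially every station is the root of a one-vertex tree.

Repeat the following $\lceil\Gamma\rceil$ times. The current roots run $\mathrm{Link}$ with their cluster names. A root is a *local minimum* if its identifier is smaller than those of all its neighbors in $H$. Every root adjacent to a local minimum becomes a child of one such neighbor and reports the size of its tree. A cluster that contains an edge of $H$ loses a root, because its smallest non-isolated root is a local minimum.

Let $n$ be the current maximum number of roots in a cluster. We claim that, for a suitable constant $n_0>9$, every cluster with $n\ge n_0$ roots contains an edge of $H$. Let $\delta$ be the least distance between two of its roots, and let $v$ be either of them. Packing gives $\delta<1$ and $n\le9\delta^{-2}$.

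Choose $R\ge1$ with $9\beta c_\alpha R^{2-\alpha}\le1/4$, and use $k=\lceil9R^2\rceil$ in $\mathrm{Link}$. Let $K$ consist of this cluster's roots in $B(v,R\delta)$. Avoid the other clusters that meet $B(v,1)$. By Lemma 2, the set $Z$ of remaining roots satisfies
$$1+\beta I_Z(v)\le1+\tfrac14\delta^{-\alpha}+\beta c_\alpha\ell n\le1+\tfrac14\delta^{-\alpha}+9\beta c_\alpha\ell\,\delta^{-2}.$$
Since $\delta\le3/\sqrt{n_0}$ and $\alpha>2$, this is at most $\delta^{-\alpha}/2$ for large $n_0$. Both roots are then $\delta$-shielded, and Lemma 4 proves the claim.

The maximum thus decreases in each iteration until it is below $n_0$. The final trees are the groups, and $c_2=\ell n_0$.

Each root takes the interval of ranks from 1 to the size of its tree. A station keeps the first rank of its interval and divides the rest among its children according to their reported sizes. To deliver these intervals and the group name, replay the executions of $\mathrm{Link}$ in reverse order. A station acquires its parent only after acquiring all its children, so it receives its interval in time.

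Finally, for $j=1,\dots,\lceil\Gamma\rceil$, the stations of rank $j$ announce. They have density at most $c_2$, so Lemma 3 applies. $\square$

**Theorem 3.2.** *Fix $\eta\in(0,1)$, and let $X$ be a set of awake stations. If $\operatorname{den}(X)\le\Gamma$ and $1\le m\le\Gamma$, then in $O(m^{1-\eta}\Gamma^\eta\lambda)$ rounds one can compute and number a set $S\subseteq X$ such that:*

*(a) all members of $S$ announce;*

*(b) every $x\in X\setminus S$ has at least $m$ members of $S$ within distance 1.*

*Proof.* Run $\mathrm{Sample}(X,m,\Gamma)$, implementing its base calls by Lemma 7. There are $O((\Gamma/m)^\eta)$ calls, and each spends $O(m\lambda)$ rounds outside its recursive calls. Lemma 6 gives (b).

Each base call returns a set of density at most $\Lambda m$. Hence $\operatorname{den}(S)=O(m^{1-\eta}\Gamma^\eta)$, and one more application of Lemma 7 numbers $S$. $\square$

## 4 BROADCAST BY JAMMING

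From now on $\eta=1/4$. Define
$$h=\lceil(\log_2\Delta)/\alpha\rceil,\qquad m_i=\min\{\Delta,\lceil2^{i\alpha}\rceil\}\quad(0\le i\le h).$$
Then $m_h=\Delta$, $2^h<2\Delta^{1/\alpha}$, and $m_i\ge2^{i\alpha}$ for $i<h$. We also need the constants
$$\theta_1=\max\{(2/\varepsilon)^\alpha,\ c_\alpha c_2\},\qquad \theta_2=2^\alpha(1+2^\alpha)\theta_1,\qquad \rho=(2+2\beta\theta_2)^{-1/\alpha}.$$
Fix an $(N,144c_2+1)$-LocS $\mathcal Q$, to be applied to group names.

The algorithm works in epochs $t=0,1,2,\dots$. Only the set $A_t$ of stations awake at the start of epoch $t$ may transmit during that epoch. An epoch has two steps.

1. **Refresh.** For each $i\le h$ such that $2^i$ divides $t$, apply Theorem 3.2 to $A_t$, with $m=m_i$ and $\Gamma=\Delta$. The resulting numbered set replaces the stored set $S_i$.

2. **Jam.** For each $i\le h$, each $Q\in\mathcal Q$ and each $j=0,\dots,\lceil\log_2\Delta\rceil$, let
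$$J=\{w\in S_i:\ \text{the group name of }w\text{ is in }Q\text{ and the rank of }w\text{ is at most }2^j\}.$$
   Set $X=A_t$ and repeat the following $\lfloor9/\rho^2\rfloor+1$ times.
   - With no jamming, compute $Z=\mathrm{Sample}(X,1,\Delta)$.
   - The members of $Z\setminus J$ send *probe* messages, using Lemma 3 with parameters $c_1,\theta_2,\rho$. Meanwhile, all members of $J$ transmit non-probe messages in every round.
   - Delete from $X$ the members of $Z$ and all stations that heard a probe.

The algorithm does not use $D$. Any upper bound on $D$, such as $N$, determines a safe stopping time.

**Theorem 4.1.** *For all constants $\alpha>2$, $\beta>1$ and $0<\varepsilon<1$, the algorithm completes global broadcast in*
$$O\big((D\Delta^{1-1/\alpha}+\Delta)\log^2N\log^*N\big)$$
*rounds. If $\Delta\ge\log^6N$, it takes $O((D\Delta^{1-1/\alpha}+\Delta)\log N\log^*N)$ rounds. Both bounds hold in the standard model and under every rule of tolerance at most $\varepsilon$.*

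Say that a station $x$ is *served* in an epoch if some station in $B(x,\varepsilon/2)$ announces during it. All neighbors of $x$ in the communication graph are then awake by the end of that epoch.

The proof uses two lemmas. The first shows that an unserved station has a large sample nearby from then on. The second shows that such a sample serves stations far around it.

**Lemma 8.** *Suppose that $x\in A_t$ is not served in epoch $t$, and that $2^i$ divides $t$, where $i\le h$. Then $i<h$. Moreover, $|S_i\cap B(x,2)|\ge2^{i\alpha}$ in step 2 of every epoch $t'\ge t$.*

*Proof.* Station $x$ does not enter $S_i$ in epoch $t$, since otherwise it would announce. By Theorem 3.2, there are $m_i$ other awake stations in $B(x,1)$. Hence $m_i<\Delta$, so $i<h$.

These $m_i$ stations take part in this refresh of $S_i$ and in all later ones. In each refresh, either all of them enter $S_i$, or one of them has $m_i$ members of $S_i$ within distance 1. $\square$

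Let $\kappa=\frac12(36c_2\theta_1)^{-1/\alpha}$.

**Lemma 9.** *Suppose that $|S_i\cap B(x,2)|\ge2^{i\alpha}$ in step 2 of epoch $t$. Then every $y\in A_t$ with $8<d(x,y)\le\kappa2^i$ is served in epoch $t$.*

*Proof.* At most $36c_2$ groups of $S_i$ meet $B(x,2)$. One of them, say $G$, has at least $2^{i\alpha}/(36c_2)$ members. It lies in $B(x,4)$, and so it misses $B(y,4)$.

At most $144c_2$ groups meet $B(y,4)$. Hence some $Q\in\mathcal Q$ contains the name of $G$ and none of their names. Fix this $Q$. Let $J_j$ be the jamming set for $(i,Q,j)$, and put $I_j=I_{J_j}(y)$. All jammers are farther than 4 from $y$. We have three estimates.

- The set $J_0$ has density at most $c_2$. By Lemma 2, $I_0\le c_\alpha c_2\le\theta_1$.
- Match each member of $J_{j+1}\setminus J_j$, of rank $r+2^j$, with the member of rank $r$ in the same group. Their distances from $y$ exceed 4 and differ by at most 2. Hence $I_{j+1}\le(1+2^\alpha)I_j$.
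- For the largest $j$, the set $J_j$ contains $G$. All members of $G$ are within distance $d(x,y)+4\le2\kappa2^i$ of $y$. Hence $I_j\ge(2\kappa)^{-\alpha}/(36c_2)=\theta_1$.

Take the least $j$ with $I_j\ge\theta_1$, and write $J=J_j$. Then $I_J(y)\le(1+2^\alpha)\theta_1$. Moving from $y$ to any point of $B(y,2)$ at most halves the distance to each jammer. Consequently,
$$I_J(y)\ge\theta_1,\qquad I_J(v)\le\theta_2\ \text{ for every }v\in B(y,2). \tag{2}$$

Consider the loop for this $J$, and suppose that $y$ is never deleted. By Theorem 3.1, each iteration has some $z\in Z\cap B(y,1)$. No jammer lies in $B(y,2)$. By (2) and Lemma 3, every other station within distance $\rho$ of $z$ hears its probe, so none of these stations remains in $X$. The stations $z$ from different iterations are therefore more than $\rho$ apart. There are more than $9/\rho^2$ of them in $B(y,1)$, which contradicts packing.

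Thus $y$ is deleted in some iteration. If $y\in Z$, then $y$ has announced. Otherwise $y$ heard a probe from some $z\in Z\setminus J$. By (1) and (2),
$$d(y,z)^{-\alpha}\ge\beta I_J(y)\ge(2/\varepsilon)^\alpha.$$
Hence $d(y,z)\le\varepsilon/2$, and $z$ announced while $Z$ was being computed. $\square$

*Proof of Theorem 4.1.* We first bound the number of epochs. Fix a shortest path $v_0,\dots,v_L$ from the source to any station, so that $L\le D$. Path vertices whose indices differ by at least 2 are more than $1-\varepsilon$ apart. Applying packing to even and odd indices separately, a disc of radius 8 contains at most $c_3=1152/(1-\varepsilon)^2$ path vertices.

For the analysis, place a marker at $v_0$. After each epoch, advance it by one vertex if its current vertex was served. Otherwise it *waits*. The marker always stands at an awake station, and we stop when it reaches $v_L$.

Let $w_p$ be the number of epochs in which it waits at $v_p$. These epochs are consecutive, and any $2^i$ consecutive epochs include a multiple of $2^i$. Lemma 8 with $i=h$ therefore gives $w_p<2^h$.

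Let $P=\{p:w_p\ge1\}$. For $p\in P$, let $r_p$ be the largest power of two not exceeding $w_p$. We claim that
$$p,q\in P\ \text{ and }\ p<q\le p+\kappa r_p\quad\Longrightarrow\quad d(v_p,v_q)\le8. \tag{3}$$
Write $r_p=2^i$. By Lemma 8, the set $S_i$ has at least $2^{i\alpha}$ members in $B(v_p,2)$ in every epoch after the marker leaves $v_p$. Also, $d(v_p,v_q)\le q-p\le\kappa2^i$. If this distance exceeded 8, Lemma 9 would serve $v_q$ in the marker's first epoch there. This would contradict $q\in P$.

Consider the real intervals $[p,p+\kappa r_p]$ for $p\in P$. If several of them share a point, apply (3) to the one with the smallest left end. It follows that no point lies in more than $c_3$ intervals. All the intervals lie in $[0,L+\kappa2^h]$, so
$$\sum_{p\in P}w_p\le2\sum_{p\in P}r_p\le2c_3\left(L/\kappa+2^h\right).$$
Hence all stations are awake after $E=O(D+\Delta^{1/\alpha})$ epochs. We may assume $E\ge2^h$.

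It remains to count rounds. During these epochs, $S_i$ is refreshed at most $2E/2^i$ times. By Theorem 3.2, the total cost of step 1 is
$$O\Big(\sum_{i=0}^h\frac{E}{2^i}\,m_i^{3/4}\Delta^{1/4}\lambda\Big)
=O\Big(E\Delta^{1/4}\lambda\sum_{i=0}^h2^{i(3\alpha/4-1)}\Big)
=O\big(E\Delta^{1-1/\alpha}\lambda\big).$$
The last equality holds because $3\alpha/4>1$.

Step 2 uses $O(\log^2\Delta\,\log N)$ jamming sets per epoch and spends $O(\Delta^{1/4}\lambda)$ rounds on each. Its cost per epoch is therefore $O(\Delta^{1/3}\lambda\log N)$. The total time is
$$O\Big((D+\Delta^{1/\alpha})\big(\Delta^{1-1/\alpha}+\Delta^{1/3}\log N\big)\lambda\Big).$$
Both stated bounds follow, since $1-1/\alpha>1/2$. $\square$

The following lower bound nearly matches Theorem 4.1.

**Theorem 4.2.** *For all $\alpha>2$ and $\beta>1$ there is $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and one of these settings:*

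*(i) the Euclidean norm, with a worst-case reception rule of fixed tolerance $\gamma\in(0,\varepsilon]$;*

*(ii) the maximum norm, with the exact rule (1).*

*For all sufficiently large $D,\Delta$ and all $N\ge D\Delta$, every deterministic broadcast algorithm takes $\Omega(D\Delta^{1-1/\alpha}+\Delta)$ rounds on some network of diameter at most $D$ and density at most $\Delta$. In setting (i), the implied constant depends on $\gamma$.*

Appendix A contains the proof.

## 5 EXTENSIONS

### 5.1 EXPLICIT SCHEDULES

Selectors with constant $k$ and $\ell$ are the only objects above whose existence is proved non-constructively. For such parameters, Theorems 3.1 and 4.1 of LHS construct selectors of length $\operatorname{polylog}N$ in polynomial time. Using them makes all local computation polynomial in $N$, and broadcast takes $(D\Delta^{1-1/\alpha}+\Delta)\operatorname{polylog}N$ rounds.

### 5.2 UNKNOWN DENSITY

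Knowledge of $\Delta$ can be removed at the cost of a factor $O(\log N)$. Interleave executions for the guesses $2,4,8,\dots,N$, rounding $N$ up to a power of two. A station joins an execution when it first hears a message of that execution. Different executions use different rounds, so they do not affect one another. Theorem 4.1 applies to the smallest valid guess.

### 5.3 LOCAL BROADCAST

In local broadcast, all stations start together and each must reach all its neighbors. Lemma 7 solves this in $O((\Delta+\Delta^\eta\log^*N)\log N)$ rounds, for any fixed $\eta\in(0,1)$. For $\Delta\ge(\log^*N)^2$, this removes the factor $\log^*N$ from the bound of Jurdzinski et al. (2018).

## 6 RELATED WORK

Witnessed selection first appeared in Jurdzinski et al. (2017). The closest work to ours is Jurdzinski et al. (2018). From it we take the model, the selectors, the sparse schedule, the use of witnesses to filter senders, the labeling scheme and the shape of the lower-bound networks. The recursive sampling, the jamming sets and their refresh schedule are new, to our knowledge. The choice of $u$ in Lemma 5 is the point-picking argument familiar from geometric analysis.

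Stronger models allow broadcast without polynomial dependence on $\Delta$. For $n$ stations with polynomially bounded identifiers, $O(D\log^2n)$ rounds suffice deterministically if stations know their coordinates (Jurdzinski et al., 2013). The same bound holds without coordinates if they can randomize (Jurdzinski et al., 2014). Daum et al. (2013) gave an earlier randomized algorithm whose time depends on the geometry of the network.

Interference has been used as a source of information before. Kowalski & Pelc (2005) use deliberate collisions to simulate collision detection in radio networks. Halldórsson & Tonoyan (2018) use indirect signaling to infer approximate topology in SINR networks, with randomized algorithms.

## REFERENCES

Anonymous. *Learning the Hidden Set Locally.* Manuscript. Cited as LHS.

S. Daum, S. Gilbert, F. Kuhn and C. Newport. Broadcast in the ad hoc SINR model. *DISC*, 2013.

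A. V. Goldberg, S. A. Plotkin and G. E. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM Journal on Discrete Mathematics*, 1988.

M. M. Halldórsson and T. Tonoyan. Leveraging indirect signaling for topology inference and fast broadcast. *PODC*, 2018.

T. Jurdzinski, D. R. Kowalski and G. Stachowiak. Distributed deterministic broadcasting in uniform-power ad hoc wireless networks. *FCT*, 2013. arXiv:1302.4059.

T. Jurdzinski, D. R. Kowalski, M. Rozanski and G. Stachowiak. On the impact of geometry on ad hoc communication in wireless networks. *PODC*, 2014. arXiv:1406.2852.

T. Jurdzinski, M. Rozanski and G. Stachowiak. Token traversal in ad hoc wireless networks via implicit carrier sensing. *SIROCCO*, 2017.

T. Jurdzinski, D. R. Kowalski, M. Rozanski and G. Stachowiak. Deterministic digital clustering of wireless ad hoc networks. *PODC*, 2018. arXiv:1708.08647.

D. R. Kowalski and A. Pelc. Broadcasting in undirected ad hoc radio networks. *Distributed Computing*, 2005.

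N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 1992.

## A PROOF OF THEOREM 4.2

Following Jurdzinski et al. (2018), we use geometrically spaced chains separated by long paths.

**The network.** Choose $\tau\in(0,1/2)$ such that
$$(1-\tau)^{-\alpha}<\beta\quad\text{and}\quad\beta2^\alpha\sum_{r\ge1}\tau^{r\alpha}\le1/4.$$
Put $g=\lfloor\Delta/2\rfloor$ and $L=\lceil\Delta^{1/\alpha}\rceil$. Let $e=(1,0)$ in setting (i), and $e=(0,1)$ in setting (ii). Below, "small $\varepsilon$" means small in terms of $\alpha$ and $\beta$ only.

A *block* with base point $o$ consists of

- an *entry* at $o-(\sqrt\varepsilon,0)$;
- a *chain* of stations $x_j=o+p_je$, where $p_j=2\varepsilon\tau^{g-j}$ and $1\le j\le g$;
- an *exit* at $o+(1+\varepsilon)e$.

Take $s=1+\lfloor(D-4)/(L+2)\rfloor$ blocks. Join each exit to the next entry by a horizontal path going right, with $L$ edges of length $1-\varepsilon$. The first entry is the source. The words *earlier* and *later* refer to the order of this construction.

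For small $\varepsilon$, each entry is adjacent to its whole chain, and $x_g$ is adjacent to the exit. For large $\Delta$, the network has diameter at most $D$, density at most $\Delta$, and at most $D\Delta$ stations. Moreover, $sg=\Omega(D\Delta^{1-1/\alpha}+\Delta)$.

We establish three facts about a chain, valid while all later stations are asleep.

**Fact A.** *No later station hears anything unless $x_g$ is the only transmitter in the chain.*

Among the chain and the earlier stations, only $x_g$ is within range of any later station. A later station within its range is at distance at least $1-\varepsilon$ from it, and at most $1+2\varepsilon$ from every chain station. For small $\varepsilon$ we have $(1-\varepsilon)^{-\alpha}<1+(1+2\varepsilon)^{-\alpha}$. A second transmitter in the chain therefore prevents reception.

**Fact B.** *If no chain station transmits, all chain stations hear the entry when it transmits, and otherwise hear nothing. If some chain station transmits, a listening $x_j$ hears the chain transmitter of least index, unless two chain transmitters have indices below $j$. In that case it hears nothing.*

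At a chain station, the total signal from outside its own chain and entry is at most a constant $c_0=c_0(\alpha)$. Indeed, the other non-chain stations have bounded density and are farther than $1/2$, so Lemma 2 applies to them. The $r$-th chain on either side contributes at most $g(rL/2)^{-\alpha}\le(2/r)^\alpha$.

The entry is at distance between $\sqrt\varepsilon$ and $2\sqrt\varepsilon$, and every other earlier station is out of range. The first assertion follows once $(2\sqrt\varepsilon)^{-\alpha}\ge2(1+\beta c_0)$.

Suppose that two chain transmitters have indices below $j$. Both are within distance $p_j$ of $x_j$, while every station other than $x_j$ is at distance at least $(1-\tau)p_j$ from it. By the choice of $\tau$, condition (1) fails for every sender.

In the remaining case, let $i$ be the least transmitting index, and put $f=\max\{i,j\}$. Then $d(x_i,x_j)\le p_f$. Every other chain transmitter has an index $f+r$ with $r\ge1$, and is at distance at least $p_f\tau^{-r}/2$ from $x_j$. The right side of (1) is therefore at most
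$$\tfrac14p_f^{-\alpha}+1+\beta(c_0+\varepsilon^{-\alpha/2}).$$
Since $p_f\le2\varepsilon$, this is at most $p_f^{-\alpha}/2$ for small $\varepsilon$. Hence $x_j$ hears $x_i$.

**Fact C.** *There are a constant $M\ge3$ and an admissible reception rule with the following property. When at least $M$ chain stations transmit, no earlier station hears any of them, and receptions at earlier stations depend on these transmitters only through their number.*

In setting (ii), the horizontal distance from an earlier station to the chain is at least its vertical distance to any chain station. All chain stations are thus equally far from it, and $M=3$ works.

In setting (i), choose $M\ge3$ with $M/(M-1)\le1+\gamma$. Define reception at $v$ as follows. In every chain later than $v$ that has at least $M$ transmitters, treat those transmitters as located at the base point of the block. Then apply (1). This rule has the stated property, and it remains to check its tolerance.

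Consider such a chain with $n\ge M$ transmitters, and put $r=d(v,o)\ge\sqrt\varepsilon$. The true signal of $x_j$ lies between $(1-\alpha p_j/\sqrt\varepsilon)r^{-\alpha}$ and $r^{-\alpha}$. Since $\sum_jp_j\le4\varepsilon$, for small $\varepsilon$ the true total lies between $(n-1)r^{-\alpha}$ and $nr^{-\alpha}$.

As $n\ge3$, no sender in this chain is heard under either rule. For any other sender, the relocation multiplies the interference by a factor between 1 and $1+\gamma$. So the rule has tolerance $\gamma$.

**The adversary.** Give the non-chain stations arbitrary identifiers, and reserve a separate pool of $g$ identifiers for each chain. We assign the pools in order.

Suppose that the earlier chains have been assigned. The current chain sleeps until its entry first transmits. By Fact B, all its stations then wake up with the same message. From that round on, we maintain the following invariant:

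> An initial segment of the chain, not containing $x_g$, has been assigned. Under every completion of this assignment, all later stations are asleep. The history of each identifier in the pool, and of each earlier station, does not depend on the completion.

By determinism, the invariant fixes the identifiers that transmit in the next round, and their messages. Assign $M$ of the unassigned transmitting identifiers to the next free positions, or all of them if there are fewer. Assume that $x_g$ is still free. There are two cases.

- *Every transmitter is now assigned.* Receptions at assigned and earlier stations are determined. By Fact B, all free positions receive the same feedback.
- *Some transmitter remains unassigned.* Then at least $M$ assigned chain stations transmit. Fact B determines the receptions at assigned positions and shows that free positions hear nothing. Fact C determines the receptions at earlier stations.

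In neither case is $x_g$ the only chain transmitter. By Fact A, later stations stay asleep, and the invariant is preserved.

This continues for at least $\lfloor(g-1)/M\rfloor$ rounds. We then complete the assignment arbitrarily and proceed to the next block. The delays of different blocks are disjoint in time, so broadcast takes at least
$$s\lfloor(g-1)/M\rfloor=\Omega(D\Delta^{1-1/\alpha}+\Delta)$$
rounds. $\square$

## B DISCUSSION AND FUTURE DIRECTIONS

In the settings of Theorem 4.2, the deterministic broadcast time is $D\Delta^{1-1/\alpha}+\Delta$ up to logarithmic factors. Three questions remain.

The first concerns Fact C, the only step of the lower bound that needs positive tolerance or the maximum norm. With Euclidean distances and a perfectly sharp threshold, earlier stations might tune a link so finely that it reveals which position of a distant chain is transmitting. A lower bound for that case has to exclude such measurements, and our argument does not. Can an algorithm exploit them without knowing the geometry?

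Second, the lower bound requires small $\varepsilon$, whereas the algorithm works for every $\varepsilon$. For larger values, fewer jammers suffice for the distance test. Is there a threshold above which broadcast takes $D\operatorname{polylog}N$ rounds?

Third, can the factor $\Delta^\eta$ in the clustering time be made polylogarithmic?
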